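\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb,fullpage}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{observation}[defn]{Observation}

\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\scan}{\mathcal{M}_{\rightarrow}}
\newcommand{\rand}{\mathcal{M}_{\mathrm{rand}}}
\newcommand{\escan}{\mathcal{M}_{\mathrm{edge}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\Win}{Win}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Two-Sided Dobrushin Conditions and Cutoff\\ for Systematic Scan with Block Dynamics}
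\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how abruptly a systematic scan on a finite spin system converges. Pedersen showed that a scan with block updates mixes in $O(\log n)$ scans if the total influence \emph{on} each site is at most a constant below one. We show that if the same holds for the total influence \emph{of} each site, and the updates are local with bounded degree, then the distance to stationarity falls from $1-\eps$ to $\eps$ within $O(\log\eps^{-1})$ scans. This holds for every scan order and every initial configuration, and it needs no monotonicity, reversibility or lower bound on probabilities. Such a scan therefore has cutoff whenever its mixing time diverges. We prove the same bound for random updates in continuous time, under averaged forms of the two conditions. As an application, heat-bath Glauber dynamics for proper $q$-colourings has cutoff with a bounded window on arbitrary graphs of maximum degree $\Delta$, for fixed $q>2\Delta$. Pedersen's edge scan has a bounded window for fixed $\Delta$ and $q\ge2\Delta$. The second condition is unnecessary for scans on graphs of subexponential growth, but cannot be dropped in general. We do not determine the location of the cutoff.
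\end{abstract}

\section{Introduction}

A \emph{spin system} is a probability distribution $\pi$ on the assignments of spins to the $n$ sites of a graph. One usually samples from $\pi$ by repeatedly updating a site, or a small block of sites. The blocks may be chosen at random, or they may be visited in a fixed order, which gives a \emph{systematic scan}. The classical way to analyse either chain is to bound the influences between sites. There are two conditions of this kind: the total influence on a site is small, or the total influence of a site is small. Weitz~\cite{W} formulated both for block updates. Dyer, Goldberg and Jerrum~\cite{DGJ} used such conditions to show that single-site scans mix in $O(\log n)$ scans, and Pedersen~\cite{P} proved this for scans with arbitrary block updates. Blanca and Rafid~\cite{BR2} have since obtained the single-site bound, on graphs of bounded degree, from approximate tensorization of entropy.

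These results give a time by which the chain has converged, but do not describe how it converges. Weakly dependent spin systems are expected to show \emph{cutoff}: the chain stays almost as far from $\pi$ as possible, and then becomes close to $\pi$ during a window much shorter than the mixing time. In this paper we show that the influence conditions already force a window of bounded length.

Earlier proofs of cutoff need more than these conditions. Lubetzky and Sly~\cite{LS1} treated the Potts model, the hard-core model and colourings at sufficiently high temperature on lattices, with a window of order $\log\log n$. Their method uses the subexponential growth of the graph. They later obtained a bounded window for the Ising model on arbitrary graphs, at inverse temperatures below a small constant divided by the degree~\cite{LS2}. Yang and Sly~\cite{YS} recently obtained a bounded window for the ferromagnetic Potts model on a torus at sufficiently high temperature. These papers also locate the cutoff. Salez~\cite{S} and Pedrotti and Salez~\cite{PS1,PS2,PS3} developed general criteria that avoid locating it, and these cover some high-temperature samplers on general graphs. In such applications the criteria are verified through Bakry--\'Emery curvature, which we do not know how to derive from a bound on influences. For systematic scan, Blanca and Rafid~\cite{BR1} studied cutoff in the mean-field Potts model. To our knowledge, cutoff was not known for colourings of general bounded-degree graphs throughout the range $q>2\Delta$, for either type of chain.

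We now give the definitions, which are those of~\cite{P} with unit weights, and state our results. Let $G=(V,E)$ be a graph with $n$ sites, let $C$ be a finite set of spins, and let $\pi$ be a distribution on $\Omega^+=C^V$. It need not have full support. Let $\Theta_1,\dots,\Theta_m$ be blocks that cover $V$. Block $\Theta_k$ has a transition matrix $P^{[k]}$ on $\Omega^+$ which preserves $\pi$ and changes only the spins in $\Theta_k$. We assume that the law of the new spins depends only on the old spins in a set $N_k\supseteq\Theta_k$. Throughout, $d$ is a number such that $|N_k|\le d$ for every $k$ and every site lies in at most $d$ of the sets $N_k$. For single-site heat-bath updates on a graph of maximum degree $\Delta$ we can take $d=\Delta+1$.

\begin{defn}
The systematic scan $\scan$ has transition matrix $P^{[1]}\cdots P^{[m]}$, and its time is measured in scans. The random update chain $\rand$ runs in continuous time and applies each $P^{[k]}$ at rate one.
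\end{defn}

For either chain $\M$, let $D_x(t)$ be the total variation distance between $\pi$ and the law at time $t$ of the chain started from $x\in\Omega^+$. Put $\Mix_x(\eps)=\min\{t\ge0:D_x(t)\le\eps\}$ and $\Mix(\eps)=\max_x\Mix_x(\eps)$. For $0<\eps<1/2$ the \emph{window} is
\[
\Win(\M,\eps)=\max_{x\in\Omega^+}\bigl(\Mix_x(\eps)-\Mix_x(1-\eps)\bigr).
\]
A sequence of chains has cutoff if $\Mix(\eps)/\Mix(1-\eps)\to1$ for every such $\eps$. Since $\Mix(\eps)-\Mix(1-\eps)\le\Win(\M,\eps)$, a bounded window gives cutoff whenever the mixing time tends to infinity.

For each $k$, and each pair of configurations $x,y$ that differ only at one site $i$, fix a coupling $(x',y')$ of $P^{[k]}(x,\cdot)$ and $P^{[k]}(y,\cdot)$. For $j\in\Theta_k$, let $\rho^k_{i,j}$ be an upper bound on $\Pr(x'_j\ne y'_j)$ over all such pairs. If $i\notin N_k$ we use the same new spins in both copies and set $\rho^k_{i,j}=0$. The influence on a site and the influence of a site are measured by
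\[
\alpha=\max_k\max_{j\in\Theta_k}\sum_i\rho^k_{i,j},
\qquad
\beta=\max_i\sum_k\sum_{j\in\Theta_k}\rho^k_{i,j}.
\]
Theorem 2 of~\cite{P} states that if $\alpha<1$ then $\scan$ has $\Mix(\eps)\le\log(n/\eps)/(1-\alpha)$, up to rounding. Our main theorem bounds the window independently of $n$ and of the number of spins.

\begin{thm}\label{thm:main}
If $\alpha,\beta\le\gamma<1$ then
\[
\Win(\scan,\eps)\le\frac{90}{1-\gamma}\log\frac{d}{(1-\gamma)\eps}.
\]
\end{thm}

For single-site updates with symmetric bounds on the influences we have $\alpha=\beta$, so the hypothesis is just Dobrushin's condition. On lattices, and more generally on graphs of subexponential growth, the condition of~\cite{P} suffices for all block updates.

\begin{thm}\label{thm:growth}
Suppose that $\alpha<1$ and that every $N_k$ has diameter at most $r$ in $G$. Suppose also that balls of radius $\ell$ in $G$ have at most $\phi(\ell)$ sites, where $\ell^{-1}\log\phi(\ell)\to0$. Then $\Win(\scan,\eps)\le c\log\eps^{-1}$, where $c$ depends only on $\alpha$, $d$, $r$ and $\phi$.
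\end{thm}

For random updates the influences may be averaged over the blocks, as in~\cite{W}. Let $m_j$ be the number of blocks that contain $j$, and put
\[
\alpha_W=\max_j\frac1{m_j}\sum_{k:\,j\in\Theta_k}\sum_i\rho^k_{i,j},
\qquad
\beta_W=\max_i\frac1{m_i}\sum_k\sum_{j\in\Theta_k}\rho^k_{i,j}.
\]

\begin{thm}\label{thm:rand}
If $\alpha_W,\beta_W\le\gamma<1$ then
\[
\Win(\rand,\eps)\le\frac{90}{1-\gamma}\log\frac{d}{(1-\gamma)\eps}.
\]
\end{thm}

To conclude cutoff we also need the mixing time to diverge. This is not automatic for a scan, since independent spins are mixed after one scan. Call an order of the sites \emph{graded} if the sites can be given integer heights so that, on every edge, the later endpoint is exactly one higher than the earlier one. These are the consistent orderings of Young~\cite{Y}. Examples are every order on a forest, the lexicographic order on a subset of a cubic lattice, and the odd--even order on any bipartite graph.

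\begin{cor}\label{cor:models}
Fix $\Delta\ge2$ and one of the following systems, with fixed parameters:
\begin{enumerate}
\item proper $q$-colourings with $q>2\Delta$;
\item the hard-core model with fugacity $0<z<1/(\Delta-1)$;
\item the Potts model with $q\ge2$ spins and weight $e^{J}$ per monochromatic edge, where $0<\Delta\tanh(|J|/2)<1$.
\end{enumerate}
Use single-site heat-bath updates on any sequence of graphs with $n\to\infty$ sites, maximum degree at most $\Delta$ and no isolated sites. Then $\rand$, and $\scan$ in every order, have window $O(\log\eps^{-1})$. Moreover $\rand$, and $\scan$ in every graded order, have mixing time $\Theta(\log n)$ and cutoff.
\end{cor}

Our second application is the edge scan $\escan$ of~\cite{P} for proper colourings. Its blocks are distinct edges that cover $V$, taken in any order, and its updates are heat-bath. The blocks may overlap and $\beta$ may exceed one, but the method still applies in the whole range treated in~\cite{P}.

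\begin{thm}\label{thm:edge}
If $G$ has maximum degree $\Delta\ge2$ and $q\ge2\Delta$, then $\Win(\escan,\eps)\le c\log\eps^{-1}$, where $c$ depends only on $\Delta$.
\end{thm}

All of these results come from one estimate, Lemma~\ref{lem:corr}. It says that, from any fixed start, the correlation between \emph{arbitrary} functions of the whole configuration at two times decays exponentially, with constants independent of $n$. Section~\ref{sec:main} proves this estimate and Theorems~\ref{thm:main} and~\ref{thm:growth}. Section~\ref{sec:rand} proves Theorem~\ref{thm:rand} and Corollary~\ref{cor:models}, and Section~\ref{sec:edge} proves Theorem~\ref{thm:edge}. Section~\ref{sec:compare} shows that the condition on $\beta$ cannot be removed from Theorem~\ref{thm:main}.

\section{Bounding the Window of Systematic Scan}\label{sec:main}

In order to treat both chains at once we work with a \emph{lazy scan}, which has a parameter $0<p\le1$. Its steps are numbered $a=1,2,\dots$. Step $a$ concerns the block $k\equiv a\pmod m$, and we write $\Theta_a$, $N_a$ and $\rho^a_{i,j}$ accordingly. Each step is independently \emph{active} with probability $p$. An active step updates its block, and an inactive step does nothing. The case $p=1$ is $\scan$, and $\rand$ will be the limit $p\to0$. Let $X_a$ be the configuration after step $a$, and let $\tau(a)=p\lceil a/m\rceil$.

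Define a $V\times V$ matrix $M_a$ by
\[
M_a(i,j)=\begin{cases}(1-p)\one_{i=j}+p\rho^a_{i,j}&\text{if }j\in\Theta_a,\\ \one_{i=j}&\text{otherwise.}\end{cases}
\]
Write $\one_{N_b}$ for the indicator column vector of $N_b$, and for $a<b$ put
\[
w_{a,b}=M_{a+1}\cdots M_{b-1}\one_{N_b},\qquad
T(a,b)=\sum_{i\in\Theta_a}w_{a,b}(i).
\]
Thus $T(a,b)$ bounds the expected number of disagreements seen by step $b$ as a result of a disagreement created at step $a$.

\begin{defn}
Let $K\ge1$ and $\lambda>0$, and put $T^*(a,b)=e^{\lambda(\tau(b)-\tau(a))}T(a,b)$. The lazy scan has \emph{$(K,\lambda)$-decay} if, for all $a$ and $b$,
\[
T(a,b)\le K,\qquad p\sum_{b'>a}T^*(a,b')\le K,\qquad p\sum_{a'<b}T^*(a',b)\le K.
\]
\end{defn}

\begin{lem}\label{lem:corr}
Suppose that the lazy scan has $(K,\lambda)$-decay and that $X_0$ is deterministic. For steps $t_0\le t_1$, let $h$ be a real function of $X_{t_0}$ and $g$ a real function of $X_{t_1}$. Then
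\[
|\Cov(g,h)|\le120K^4e^{-\lambda(\tau(t_1)-\tau(t_0))/2}\sqrt{\Var g\,\Var h}.
\]
\end{lem}

To prove this we resample each step $v\le t_0$, in the manner of the Efron--Stein inequality, and couple the resulting copy of the chain to the original. One symmetry shows that a copy contributes to the covariance only if it has not coalesced by step $t_1$. A second symmetry shows that two copies contribute orthogonally unless their disagreements collide. It then remains to estimate the collisions.

\subsection{The Coupled Copies}

Let $x,y$ be distinct configurations on $N_a$, extended in the same way outside $N_a$. Composing the given couplings along a shortest path of single-site changes, as in path coupling~\cite{BD}, gives a coupling $\Psi_a(x,y)$ of the new spins on $\Theta_a$ with
\begin{equation}\label{eq:coupling}
\Pr(x'_j\ne y'_j)\le\sum_{i:\,x_i\ne y_i}\rho^a_{i,j}\qquad(j\in\Theta_a).
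\end{equation}
We do this for one ordering of each pair, and define $\Psi_a(y,x)$ by exchanging the coordinates. We let $\Psi_a(x,x)$ be the identity coupling.

The \emph{record} of a step says whether it was active and, if so, which spins it drew. Let $\omega=(\omega_1,\omega_2,\dots)$ be the record of $X$. For each $1\le v\le t_0$ we define a copy $Z^v$, with record $\omega^v$, as follows.
\begin{itemize}
\item Before step $v$ it is identical to $X$.
\item It performs step $v$ independently of $X$, including the choice of whether to be active.
\item At a step $a>v$ it is active exactly when $X$ is. Its new spins are then drawn from $\Psi_a(X_{a-1}|_{N_a},Z^v_{a-1}|_{N_a})$, conditioned on the first coordinate being the new spins of $X$.
\end{itemize}
Copy $v$ makes its choices using a private family $U^v$ of independent uniform variables, one for each step. Thus $\omega^v$ is a fixed function of $(\omega,U^v)$. Let $\G_a$ be generated by all the randomness used up to step $a$. Since the couplings are symmetric, the pair $(\omega,\omega^v)$ is exchangeable.

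Let $\xi^v_a$ be the set of sites at which $X_a$ and $Z^v_a$ differ. We also regard it as a $0$--$1$ row vector. Say that step $a$ \emph{reads} copy $v$ if $a>v$, the step is active, and $\xi^v_{a-1}$ meets $N_a$. Let $R^v_a$ be the indicator of this event. For $a>v$, the set $\xi^v$ can change only inside $\Theta_a$, and only when $R^v_a=1$.

Let $h_v(\omega)=\E[h\mid\omega_1,\dots,\omega_v]-\E[h\mid\omega_1,\dots,\omega_{v-1}]$, and put
\[
A_v=h_v(\omega)-h_v(\omega^v),\qquad
B_v=\{\xi^v_{t_1}\ne\emptyset\},\qquad
H=\sum_{v}A_v\one_{B_v}.
\]
Sums over copies always run over $1,\dots,t_0$. Since $\omega_v$ and $\omega^v_v$ are conditionally independent and identically distributed,
\begin{equation}\label{eq:A}
\A:=\sum_v\E A_v^2=2\Var h.
\end{equation}
Also $A_v=0$ unless $X$ or $Z^v$ is active at step $v$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rare}
\E\bigl[|A_v|\bigm|\G_{v-1}\bigr]^2\le2p\,\E[A_v^2\mid\G_{v-1}].
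\end{equation}

\begin{lem}\label{lem:identity}
$|\Cov(g,h)|\le\sqrt{\Var g\;\E H^2}$.
\end{lem}
\begin{proof}
We may assume that $\E g=0$. Given all of $\omega$, the variable $h_v(\omega^v)$ has mean zero. Hence $\Cov(g,h)=\sum_v\E[g\,h_v(\omega)]=\sum_v\E[gA_v]$. Exchanging $\omega$ and $\omega^v$ preserves $B_v$ and changes the sign of $A_v$. Outside $B_v$ it also preserves $g$, so $\E[gA_v\one_{B_v^c}]=0$. Therefore $\Cov(g,h)=\E[gH]$.
\end{proof}

For $u<v$, let $I_{u,v}$ be the event that copies $u$ and $v$ \emph{collide}: either $\xi^u_{v-1}$ meets $N_v$, or some step reads both copies.

\begin{lem}\label{lem:cancel}
For $u<v$ we have $\E[A_uA_v\one_{B_u}\one_{B_v}\one_{I_{u,v}^c}]=0$.
\end{lem}
\begin{proof}
The integrand is a function of $(U^u,\omega,\omega^v)$. The family $U^u$ is independent of the two records, so exchanging the records preserves the law of this triple. After the exchange, copy $u$ is built on $Z^v$ instead of $X$. Call the result $\tilde Z$. We claim that on $I_{u,v}^c$, for every $a\ge v-1$,
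\begin{equation}\label{eq:square}
\xi^u_a\cap\xi^v_a=\emptyset,\qquad
\tilde Z_a=Z^u_a\text{ on }\xi^u_a,\qquad
\tilde Z_a=Z^v_a\text{ off }\xi^u_a.
\end{equation}
This holds for $a=v-1$, because up to that step $Z^v=X$ and $\tilde Z=Z^u$. Assume that it holds for $a-1$. If $a>v$ and the step is inactive then nothing changes. Otherwise, as there is no collision, one of two cases occurs.
\begin{itemize}
\item $\xi^u_{a-1}$ misses $N_a$. This includes the case $a=v$. On $N_a$ we have $Z^u=X$ and $\tilde Z=Z^v$. So $Z^u$ repeats the move of $X$, and $\tilde Z$ repeats the move of $Z^v$. The set $\xi^u$ is unchanged and misses $\Theta_a$.
\item $a>v$ and $\xi^v_{a-1}$ misses $N_a$. On $N_a$ we have $Z^v=X$ and $\tilde Z=Z^u$. So $Z^v$ repeats the move of $X$. The copies $\tilde Z$ and $Z^u$ then have the same local data and the same uniform variable, so they make the same move. The set $\xi^v$ is unchanged and misses $\Theta_a$.
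\end{itemize}
In both cases \eqref{eq:square} holds for $a$.

It follows that on $I_{u,v}^c$ the exchange preserves all the sets $\xi^u_a$ and $\xi^v_a$. It also preserves the activity of the steps after $v$. It therefore maps $I_{u,v}^c$ onto itself, and preserves $B_u$ and $B_v$ there. It preserves $A_u$, which depends only on steps up to $u$, and it changes the sign of $A_v$.
\end{proof}

\subsection{Estimating the Collisions}

We measure the size and duration of the disagreement of copy $v$ by
\[
\Phi_v=\sum_{a>v}e^{\lambda(\tau(a)-\tau(v))}R^v_a,
\]
and we put
\[
Q=\sum_v\E[A_v^2\Phi_v]+2\sum_{u<v}\E\bigl[|A_u||A_v|\one_{I_{u,v}}\Phi_v\bigr].
\]
The chains run forever and the blocks cover $V$. So on $B_v$, almost surely, some step after $t_1$ reads copy $v$. Together with Lemma~\ref{lem:cancel} this gives
\begin{equation}\label{eq:HQ}
\E H^2\le e^{-\lambda(\tau(t_1)-\tau(t_0))}Q.
\end{equation}

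For $v\le a<b$ let $L^v_a(b)=\xi^v_aw_{a,b}$. By \eqref{eq:coupling} we have $\E[\xi^v_a\mid\G_{a-1}]\le\xi^v_{a-1}M_a$ for $a>v$. Hence $L^v_a(b)$ is a non-negative supermartingale in $a$, with
\[
L^v_v(b)\le T(v,b),\qquad L^v_{b-1}(b)=|\xi^v_{b-1}\cap N_b|.
\]
In particular $\E[R^v_b\mid\G_a]\le pL^v_a(b)$, and so $\E[\Phi_v\mid\G_v]\le K$.

Say that a $\G_a$-measurable variable is \emph{tied to copy $v$} if, on the event $R^v_a=0$, it equals a $\G_{a-1}$-measurable variable. We call the latter its \emph{idle value}. For $a>v$, the variable $L^v_a(b)$ is tied to copy $v$, with idle value $\xi^v_{a-1}w_{a,b}$, and
\begin{equation}\label{eq:jump}
|L^v_a(b)-\xi^v_{a-1}w_{a,b}|\le T(a,b)R^v_a.
\end{equation}

The next lemma plays the part of a tree-graph inequality in percolation~\cite{AN}. For $v<b$ let
\[
S(v,b)=10K\,T^*(v,b)+4Kp\sum_{v<a<b}T^*(v,a)T(a,b).
\]
All row and column sums of the matrix $pS$ are at most $10K^2+4K^3\le14K^3$.

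\begin{lem}\label{lem:collide}
For $u<v$,
\[
\E[\one_{I_{u,v}}\Phi_v\mid\G_v]\le KL^u_{v-1}(v)+p\sum_{b>v}S(v,b)L^u_{v-1}(b).
\]
\end{lem}
\begin{proof}
If $\xi^u_{v-1}$ meets $N_v$, then the first term is at least $K$ and we are done. So assume that it does not. Then $\xi^u_v=\xi^u_{v-1}=\xi^u_{v-1}M_v$, and hence $L^u_v(b)=L^u_{v-1}(b)$ for $b>v$.

Write $e_a=e^{\lambda(\tau(a)-\tau(v))}$, and for $a\ge v$ put
\[
W_a=\sum_{v<b\le a}e_bR^v_b+p\sum_{b>a}e_bL^v_a(b).
\]
This is a non-negative supermartingale with $W_v\le K$ and $\E[\Phi_v\mid\G_a]\le W_a$. For $a>v$ it is tied to copy $v$. By \eqref{eq:jump} it differs from its idle value by at most $(1+K)e_aR^v_a\le2Ke_aR^v_a$. It is therefore within $4Ke_a$ of its conditional mean, so
\begin{equation}\label{eq:Wjump}
W_a\le W_{a-1}+4Ke_a.
\end{equation}
Bounding a conditional covariance by the product of the conditional standard deviations, we also get, for $v<a<b$,
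\begin{equation}\label{eq:WL}
\E[W_aL^v_a(b)\mid\G_{a-1}]\le W_{a-1}L^v_{a-1}(b)+2Ke_aT(a,b)\,pL^v_{a-1}(a).
\end{equation}

Now \emph{mark} each step independently with probability $p$, and add the marks to the filtration. Call a step $a>v$ \emph{shared} if both $\xi^u_{a-1}$ and $\xi^v_{a-1}$ meet $N_a$. Let $\sigma$ be the first shared step that is active or marked. On $I_{u,v}$ we have $\sigma<\infty$.

Fix $b>v$, and for $v\le a<b$ let $Y_a=\one_{\sigma>a}L^u_a(b)$. We claim that if $v<a<b$ and $F\ge0$ is $\G_a$-measurable and tied to copy $v$, then
\begin{equation}\label{eq:product}
\E[Y_aF\mid\G_{a-1}]\le Y_{a-1}\E[F\mid\G_{a-1}].
\end{equation}
We may assume that $\sigma>a-1$. If step $a$ is not shared, then $\sigma>a$ and at least one of $L^u_a(b)$ and $F$ is determined by $\G_{a-1}$. The conditional expectation then factorises. If step $a$ is shared, the left side is $(1-p)^2$ times the product of the two idle values. Each of the two variables has conditional mean at least $1-p$ times its idle value. In both cases \eqref{eq:product} follows from the supermartingale property of $L^u_a(b)$.

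For $v<a\le b$, applying \eqref{eq:product} repeatedly to the supermartingale $L^v_{\cdot}(a)$ gives
\[
\E[Y_{a-1}L^v_{a-1}(a)\mid\G_v]\le L^u_v(b)\,T(v,a).
\]
Applying it to $F=W_aL^v_a(b)$, and using \eqref{eq:WL} and the last bound, gives
\[
\E[Y_{b-1}W_{b-1}L^v_{b-1}(b)\mid\G_v]
\le L^u_v(b)\Bigl(KT(v,b)+2Kp\sum_{v<a<b}T^*(v,a)T(a,b)\Bigr).
\]
The indicator that step $b$ is shared is at most $L^u_{b-1}(b)L^v_{b-1}(b)$. The step is active or marked with probability at most $2p$. By \eqref{eq:Wjump} and the last two bounds,
\[
\E[\one_{\sigma=b}\Phi_v\mid\G_v]
\le2p\,\E\bigl[Y_{b-1}L^v_{b-1}(b)(W_{b-1}+4Ke_b)\bigm|\G_v\bigr]
\le pS(v,b)L^u_v(b).
\]
Summing over $b$ completes the proof.
\end{proof}

Since $h$ is arbitrary, $A_v$ may be large precisely when many earlier copies have disagreements near $\Theta_v$. We deal with this by bounding $Q$ in terms of its own square root.

\begin{lem}\label{lem:Q}
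$Q\le6400K^8\A$.
\end{lem}
\begin{proof}
Note that $Q$ is finite, since there are finitely many copies and $\E\Phi_v\le K$. For $a\le b$ define
\[
J_a(b)=\sum_{u<a}|A_u|L^u_{a-1}(b),\qquad
y_b^2=\max_{a\le b}\E J_a(b)^2,\qquad
\J=p\sum_by_b^2.
\]
The variable $J_v(b)$ is $\G_{v-1}$-measurable, so \eqref{eq:rare} gives $\E[|A_v|J_v(b)]\le\sqrt{2p\,\E A_v^2}\,y_b$. A non-negative matrix whose row and column sums are at most $14K^3$ has $\ell^2$ operator norm at most $14K^3$. Hence Lemma~\ref{lem:collide} yields
\begin{align}
Q&\le K\A+2\sum_v\sqrt{2p\,\E A_v^2}\,\Bigl(Ky_v+p\sum_{b>v}S(v,b)y_b\Bigr)\notag\\
&\le K\A+30K^3\sqrt{2\A\J}.\label{eq:QJ}
\end{align}

We next bound $\J$. Let $O_a=\sum_{u<a}|A_u|R^u_a$. We have $\sum_aR^v_a\le\Phi_v$, and for $u<v$ we have $\sum_aR^u_aR^v_a\le\one_{I_{u,v}}\Phi_v$. Therefore
\begin{equation}\label{eq:O}
\sum_a\E O_a^2\le Q.
\end{equation}
Fix $b$, and put $A_a=0$ for $a>t_0$. We have $J_1(b)=0$, and for $a<b$ the supermartingale property gives
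\[
J_{a+1}(b)-J_a(b)\le T(a,b)\,\E\bigl[|A_a|\bigm|\G_{a-1}\bigr]+\zeta_a+\zeta'_a,
\]
where
\[
\zeta_a=T(a,b)\bigl(|A_a|-\E[|A_a|\mid\G_{a-1}]\bigr),\qquad
\zeta'_a=\sum_{u<a}|A_u|\bigl(L^u_a(b)-\E[L^u_a(b)\mid\G_{a-1}]\bigr).
\]
These are both martingale difference sequences. Clearly $\E\zeta_a^2\le T(a,b)^2\E A_a^2$, and \eqref{eq:jump} gives $\E(\zeta'_a)^2\le T(a,b)^2\E O_a^2$. As $J_a(b)\ge0$, we may sum the increments and take $L^2$ norms. Using \eqref{eq:rare},
\[
y_b\le\sum_{a<b}T(a,b)\sqrt{2p\,\E A_a^2}
+\Bigl(\sum_{a<b}T(a,b)^2\E A_a^2\Bigr)^{1/2}
+\Bigl(\sum_{a<b}T(a,b)^2\E O_a^2\Bigr)^{1/2}.
\]
By the Cauchy--Schwarz inequality, the square of the first term is at most $2K\sum_{a<b}T(a,b)\E A_a^2$. Since $T(a,b)\le K$, we obtain
\[
y_b^2\le9K\sum_{a<b}T(a,b)\E A_a^2+3K\sum_{a<b}T(a,b)\E O_a^2.
\]
Multiplying by $p$, summing over $b$ and using \eqref{eq:O} gives $\J\le9K^2\A+3K^2Q$. So \eqref{eq:QJ} becomes
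\[
Q\le K\A+30K^4\sqrt{18\A^2+6\A Q}.
\]
If $Q\le18\A$ we are done. Otherwise the right side is at most $(18^{-1/2}+30\sqrt7)K^4\sqrt{\A Q}\le80K^4\sqrt{\A Q}$, and the lemma follows.
\end{proof}

Lemma~\ref{lem:corr} now follows from Lemma~\ref{lem:identity}, \eqref{eq:HQ}, Lemma~\ref{lem:Q} and \eqref{eq:A}, since $\sqrt{12800}<120$.

\subsection{From Correlations to the Window}

The passage to the window uses an idea of Pedrotti and Salez~\cite{PS2,PS3}: combine the overlap of two laws with variance bounds that hold away from stationarity. For any distributions $\mu,\nu$ and any function $f$,
\begin{equation}\label{eq:overlap}
|\E_\mu f-\E_\nu f|\sqrt{1-\dtv(\mu,\nu)}\le\sqrt{\Var_\mu f}+\sqrt{\Var_\nu f}.
\end{equation}
This is the triangle inequality in $L^2$ of the measure $\min(\mu,\nu)$, whose mass is $1-\dtv(\mu,\nu)$.

\begin{lem}\label{lem:window}
Suppose that the lazy scan has $(K,\lambda)$-decay and converges to $\pi$ from $x$. Then, with $t$ and $s$ counted in scans,
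\[
D_x(t+s)\sqrt{1-D_x(t)}\le120K^4e^{-\lambda ps/2}.
\]
\end{lem}
\begin{proof}
Call the right side $\delta$, and let $\mu_t$ be the law after $t$ scans from $x$. For $\Lambda\subseteq\Omega^+$, let $f(y)$ be the probability of being in $\Lambda$ after $s$ scans from $y$. By the Markov property and Lemma~\ref{lem:corr},
\[
\Var_{\mu_t}f=\Cov\bigl(f(X_{tm}),\one_\Lambda(X_{(t+s)m})\bigr)\le\tfrac12\delta\sqrt{\Var_{\mu_t}f}.
\]
So $\Var_{\mu_t}f\le\delta^2/4$ for every $t$. Letting $t\to\infty$ gives $\Var_\pi f\le\delta^2/4$. Now apply \eqref{eq:overlap}, noting that $\E_{\mu_t}f=\mu_{t+s}(\Lambda)$ and $\E_\pi f=\pi(\Lambda)$.
\end{proof}

For the rest of this section let $p=1$. A \emph{value} is a pair $(a,j)$ with $j\in\Theta_a$. Define a matrix $\Gamma$ on values by $\Gamma((a,i),(b,j))=\rho^b_{i,j}$ if $a$ is the last step before $b$ that updates $i$, and let all other entries be zero. Each site is updated at least once in any $m$ consecutive steps, so a non-zero entry has $a<b\le a+m$.

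\begin{lem}\label{lem:paths}
Suppose that $\alpha<1$, and that for all $\ell\ge0$ the row and column sums of $\Gamma^\ell$ are at most $B\gamma^\ell$, where $\gamma<1$. Put $K=5d^2B/(1-\gamma)$. Then
\[
\Win(\scan,\eps)\le\Bigl\lceil\frac4{1-\gamma}\log\bigl(120K^4\eps^{-3/2}\bigr)\Bigr\rceil.
\]
\end{lem}
\begin{proof}
Expanding the matrix product shows that $T(a,b)$ is the sum of $\Gamma^\ell((a,i),(a',j))$ over $\ell\ge0$, $i\in\Theta_a$ and $j\in N_b$. Here $a'$ is the last step before $b$ that updates $j$, and the term is absent if there is no such step. A non-zero term has $\tau(b)-\tau(a)\le\ell+1$.

For fixed $a$ there are at most $d$ initial values, and each final value occurs for at most $d$ steps $b$. For fixed $b$ there are at most $d$ final values. So, with $\lambda=(1-\gamma)/2$, the row and column sums of $T^*$ are at most
\[
d^2B\sum_{\ell\ge0}\gamma^\ell e^{\lambda(\ell+1)}\le\frac{d^2Be^\lambda}{1-e^{-\lambda}}\le K.
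\]
Hence the scan has $(K,\lambda)$-decay. It converges to $\pi$ by Theorem 2 of~\cite{P}. If $D_x(t)\le1-\eps$, then Lemma~\ref{lem:window} gives $D_x(t+s)\le120K^4e^{-\lambda s/2}\eps^{-1/2}$. This is at most $\eps$ when $s$ is the stated number of scans.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The column sums of $\Gamma$ are at most $\alpha$. Its row sums are at most $\beta$, because each block occurs once among the steps $a+1,\dots,a+m$. Apply Lemma~\ref{lem:paths} with $B=1$. Since $120\cdot5^4<2^{17}<\eps^{-17}$, the resulting bound is at most the one stated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
The column sums of $\Gamma^\ell$, and hence its entries, are at most $\alpha^\ell$. For $\ell\ge1$, a non-zero entry in row $(a,i)$ has its site within distance $r\ell$ of $i$ and its step in $(a,a+\ell m]$. So the row sums are at most $d\ell\phi(r\ell)\alpha^\ell$. Lemma~\ref{lem:paths} applies with $\gamma=(1+\alpha)/2$ and a constant $B$ depending only on $\alpha$, $d$, $r$ and $\phi$.
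\end{proof}

\section{Application: Random Updates and Single-Site Chains}\label{sec:rand}

The constants in Lemma~\ref{lem:window} do not depend on $p$. We use this to pass to continuous time.

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Put $\kappa=1-\gamma$ and $\lambda=\kappa/2$. We keep the spin system fixed and let $p\to0$. A product of $m$ consecutive matrices $M_a$ has entries
\[
\one_{i=j}+p\Bigl(\sum_{k:\,j\in\Theta_k}\rho^k_{i,j}-m_j\one_{i=j}\Bigr)+O(p^2).
\]
For small $p$ its row and column sums are therefore at most $\theta=1-3\kappa p/4$. In particular, coupling with a stationary copy shows that the lazy scan has $D_x(t)\le n\theta^t$.

A product of fewer than $m$ of the matrices tends to the identity. Group the pairs $a<b$ according to $\ell=\lfloor(b-a-1)/m\rfloor$. For small $p$ we have $T(a,b)\le2d\theta^\ell$. Also, each site lies in at most $d$ sets $N_k$, and in at most $d$ blocks. So, for small $p$, the sum of $T(a,b)$ over a group is at most $2d^2\theta^\ell$, whether $a$ or $b$ is held fixed. Within the group, $\tau(b)-\tau(a)\le p(\ell+1)$. The row and column sums of $pT^*$ are thus at most
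\[
2d^2p\sum_{\ell\ge0}\theta^\ell e^{\lambda p(\ell+1)}\le\frac{2d^2pe^{\lambda p}}{1-e^{-\kappa p/4}},
\]
which tends to $8d^2/\kappa$. So for all small $p$ the lazy scan has $(K,\lambda)$-decay with $K=9d^2/\kappa$.

One lazy scan has transition matrix $I+p\sum_k(P^{[k]}-I)+O(p^2)$. Its $\lfloor t/p\rfloor$-th power converges to the transition matrix of $\rand$ at time $t$. Lemma~\ref{lem:window} now shows that $\rand$ satisfies
\[
D_x(t+s)\sqrt{1-D_x(t)}\le120K^4e^{-\kappa s/4}
\]
for all real $s,t\ge0$. It also satisfies $D_x(t)\le ne^{-3\kappa t/4}$. Hence its window is at most $4\kappa^{-1}\log(120K^4\eps^{-3/2})$. The theorem follows because $120\cdot9^4<2^{20}<\eps^{-20}$.
\end{proof}

For Corollary~\ref{cor:models} we need lower bounds on the mixing time. Hayes and Sinclair~\cite{HS} proved that continuous-time Glauber dynamics on a graph of bounded degree has mixing time $\Omega(\log n)$, provided that every site has at least two possible spins under $\pi$. For graded scans we use the following lemma.

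\begin{lem}\label{lem:lower}
Consider a single-site heat-bath scan in a graded order, for a system with nearest-neighbour interactions, and suppose that $\alpha,\beta\le\gamma<1$. Suppose that, for every site $j$, the conditional probability that $x_j=1$ given the other spins has variance at least $c>0$ under $\pi$. Then
\[
\Mix(1/2)\ge\frac{\log n-\log(8(1-\gamma)^{-3})}{2\log(1/c)}-1.
\]
\end{lem}
\begin{proof}
Let $f_j(x)=\one_{x_j=1}-\pi(x_j=1)$. In the stationary chain, consider the sequence of spins that site $j$ takes in successive scans. Its law is unchanged if we swap two non-adjacent sites that are consecutive in the order, since their updates commute. It is also unchanged if we move the first site of the order to the end.

By such swaps we can sort the sites by height. We can then move the lowest level to the end and raise its height by two, which keeps the order graded. Repeating this leads to an order with only two levels. Let $P_1$ update the level of $j$ and let $P_0$ update the other level. These are orthogonal projections in $L^2(\pi)$, and $P_0f_j=f_j$. By Jensen's inequality for the spectral measure, the stationary autocovariance of $f_j$ at a lag of $t\ge1$ scans is
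\begin{equation}\label{eq:auto}
\langle f_j,(P_0P_1P_0)^tf_j\rangle\ge\|f_j\|^2\Bigl(\frac{\|P_1f_j\|^2}{\|f_j\|^2}\Bigr)^t\ge c^t.
\end{equation}

Return to the original order, and let $F_x(y)=\sum_jf_j(x)f_j(y)$. This function changes by at most one when a single spin of $y$ changes. Changing the outcome of an update in scan $l\le t$ causes at most $\sum_{\ell\ge t-l}\gamma^\ell$ disagreements after scan $t$, in expectation. This bounds the corresponding martingale increment of $F_x$. So the variance of $F_x$ after $t$ scans from any fixed start is at most
\[
n\sum_{l\le t}\frac{\gamma^{2(t-l)}}{(1-\gamma)^2}\le\frac n{(1-\gamma)^3}.
\]
Letting $t\to\infty$ gives the same bound under $\pi$.

Take $t=\Mix(1/2)+1$. Since $\E_\pi F_x=0$, inequality \eqref{eq:overlap} shows that the mean of $F_x$ after $t$ scans from $x$ is at most $\sqrt{8n(1-\gamma)^{-3}}$. By \eqref{eq:auto}, the average of this mean over $x\sim\pi$ is at least $nc^t$. Comparing the two bounds proves the lemma.
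\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
Use optimal couplings of the single-site distributions. Only neighbours have any influence, and the influence of a neighbour is at most $1/(q-\Delta)$, $z/(1+z)$ and $\tanh(|J|/2)$ in the three cases. The last bound holds because the largest and smallest likelihood ratios of the two distributions differ by a factor of at most $e^{2|J|}$. In each case $\alpha$, $\beta$, $\alpha_W$ and $\beta_W$ are at most $\Delta$ times this number, which is less than one. Theorems~\ref{thm:main} and~\ref{thm:rand} bound the windows. The mixing times are $O(\log n)$ by~\cite{P} and the proof of Theorem~\ref{thm:rand}.

The lower bound for $\rand$ is that of~\cite{HS}. For a graded scan we check the hypothesis of Lemma~\ref{lem:lower}. For colourings, the conditional probability that $x_j=1$ has mean $1/q$. It vanishes when a given neighbour has colour $1$, so its variance is at least $q^{-3}$. In the other two models it is a non-constant function of the neighbouring spins, drawn from a fixed finite family of functions. Every legal assignment to the neighbours has probability bounded below. So its variance is again bounded below.
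\end{proof}

\section{Application: Edge Scan with $2\Delta$ Colours}\label{sec:edge}

Let $\Theta_k=\{j,j'\}$ be a block of $\escan$. Lemma 10 and Corollary 18 of~\cite{P} give couplings under which a site $i\notin\Theta_k$ has influence at most $(q-\Delta)^{-1}\one_{i\sim j}+(q-\Delta)^{-2}\one_{i\sim j'}$ on $j$, and symmetrically on $j'$. Sites of $\Theta_k$ have no influence. For $q\ge2\Delta$ we may therefore take
\begin{equation}\label{eq:edge}
\rho^k_{i,j}=\one_{i\notin\Theta_k}\bigl(\Delta^{-1}\one_{i\sim j}+\Delta^{-2}\one_{i\sim j'}\bigr).
\end{equation}
Then $\alpha\le(\Delta-1)(\Delta^{-1}+\Delta^{-2})=1-\Delta^{-2}$, and we can take $d=2\Delta^2$.

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
The column sums of $\Gamma^\ell$ are at most $\alpha^\ell$. By Lemma~\ref{lem:paths}, it suffices to show that the row sums decay exponentially with constants depending only on $\Delta$.

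Regard the two terms of \eqref{eq:edge} as a \emph{short move} $i\to j$ and a \emph{long move} $i\to j'\to j$. An entry of $\Gamma^\ell$ is then a sum over sequences of $\ell$ moves. Each sequence traces a walk in $G$ of length between $\ell$ and $2\ell$, and has weight $\Delta^{-1}$ per edge.

The walk and the final value determine the sequence. Indeed, read the walk backwards from a value $(b,j)$. The last move is long exactly when the previous site lies in $\Theta_b$. The source of that move is the last value of its initial site before step $b$. Also, given the initial value and the walk, there are at most $\Delta\ell$ possible final values when $\ell\ge1$.

Let $r=2\Delta+1$. We claim that the walk never crosses an edge $e$ of the cover $r$ times in succession. Suppose that it does. A long move uses two different edges, so the middle $r-2$ crossings are consecutive short moves. Let them occur at steps $b_1<\dots<b_{r-2}$. At each of these steps the block contains exactly one endpoint of $e$. Between $b_l$ and $b_{l+1}$, the endpoint reached at step $b_l$ is not updated. Hence the block $e$ is not updated during $[b_1,b_{r-2}]$, and this interval contains fewer than $m$ steps. So the $r-2=2\Delta-1$ blocks at these steps are distinct. But only $2\Delta-2$ other edges can meet $e$, which proves the claim.

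Every site lies on an edge of the cover. The walks of length $r$ from a given site that obey the claim therefore have total weight at most $1-\Delta^{-r}$. Walks of any fixed length have total weight at most one. So for $\ell\ge1$ each row sum of $\Gamma^\ell$ is at most
\[
\Delta\ell(\ell+1)(1-\Delta^{-r})^{\lfloor\ell/r\rfloor},
\]
as required.
\end{proof}

\section{A Comparison of the Two Conditions}\label{sec:compare}

The condition $\alpha<1$ is enough for mixing in $O(\log n)$ scans. It does not prevent a single random choice from being passed on to a large number of sites. When the graph grows exponentially, this can lengthen the window.

\begin{observation}
There are single-site scans on trees of maximum degree $7$, with $d=7$, $\alpha\le2/3$ and $\pi$ of full support, for which $\Win(\scan,\eps)=\Omega(\log n)$ for some fixed $\eps>0$.
\end{observation}
\begin{proof}
Take the complete $6$-ary tree of depth $\ell$, and scan it from the root downwards. The spins are $0,1,2$. Let $\eta=n^{-2}$, let $\nu=(1-2\eta,\eta,\eta)$, and let $\pi$ be the product of copies of $\nu$. A site $j$ with parent $i$ draws its new spin from $\nu+\frac13\varphi(\delta_2-\nu)$, where $\delta_2$ is the point mass at $2$ and
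\[
\varphi=\one_{x_j=2}-\eta+\one_{x_i=2}(\one_{x_j=1}-\eta).
\]
At the root the last term is omitted. Since $-2\eta\le\varphi\le1$, this is a probability distribution. Since $\varphi$ has mean zero when $x_j\sim\nu$, the update preserves $\pi$. Changing $x_i$ or $x_j$ changes $\varphi$ by at most one, so $\alpha\le2/3$.

Start from the configuration $x$ with spin $2$ at the root and spin $1$ elsewhere. For $t\le\ell$, replacing $\eta$ by zero changes $D_x(t)$ by $o(1)$, so we make this replacement. Then $\pi$ is concentrated on the all-zero configuration. In the first scan the root keeps spin $2$ with probability $1/3$. Each child of a site with spin $2$ acquires spin $2$ with probability $1/3$, and all other sites become $0$. Thus $D_x(1)\le1/3$.

If the root keeps its spin, the sites with spin $2$ form a branching process of mean $2$. By the second moment method, it has at least $2^{\ell-1}$ sites with probability bounded below. In later scans each of these sites independently keeps its spin with probability $1/3$. Since $2^{\ell}3^{-\ell/2}\to\infty$, the distance $D_x(\lfloor\ell/2\rfloor)$ is bounded below by a positive constant. The observation follows for any sufficiently small fixed $\eps$.
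\end{proof}

This example uses a particular initial configuration, and its updates are not heat-bath. We do not know whether $\alpha<1$ and bounded $d$ suffice when the updates are heat-bath, or when only the worst-case difference $\Mix(\eps)-\Mix(1-\eps)$ is considered. Our proof needs a single disagreement to die out, so it does not cover the tree scans of~\cite{P}, which rely on exponentially varying weights. Finally, for scan orders that are not graded, and for the edge scan, we have bounded the window but have not proved that the mixing time diverges.

\begin{thebibliography}{99}

\bibitem{AN} M.~Aizenman and C.~M.~Newman. Tree graph inequalities and critical behavior in percolation models. \emph{Journal of Statistical Physics} 36, 1984.

\bibitem{BR1} A.~Blanca and M.~T.~Rafid. Mixing and cutoff for the systematic scan dynamics of the mean-field ferromagnetic Potts model. arXiv:2607.09841, 2026.

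\bibitem{BR2} A.~Blanca and M.~T.~Rafid. Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy. arXiv:2609.05750, 2026.

\bibitem{BD} R.~Bubley and M.~Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In \emph{Proceedings of FOCS}, 1997.

\bibitem{DGJ} M.~Dyer, L.~A.~Goldberg and M.~Jerrum. Dobrushin conditions and systematic scan. \emph{Combinatorics, Probability and Computing} 17, 2008.

\bibitem{HS} T.~P.~Hayes and A.~Sinclair. A general lower bound for mixing of single-site dynamics on graphs. \emph{Annals of Applied Probability} 17, 2007.

\bibitem{LS1} E.~Lubetzky and A.~Sly. Cutoff for general spin systems with arbitrary boundary conditions. \emph{Communications on Pure and Applied Mathematics} 67, 2014.

\bibitem{LS2} E.~Lubetzky and A.~Sly. Universality of cutoff for the Ising model. \emph{Annals of Probability} 45, 2017.

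\bibitem{P} K.~Pedersen. Dobrushin conditions for systematic scan with block dynamics. arXiv:math/0703461, 2007.

\bibitem{PS1} F.~Pedrotti and J.~Salez. A new cutoff criterion for non-negatively curved chains. Preprint, 2025.

\bibitem{PS2} F.~Pedrotti and J.~Salez. A transport approach to the cutoff phenomenon. Preprint, 2025.

\bibitem{PS3} F.~Pedrotti and J.~Salez. The local product condition implies cutoff. Preprint, 2026.

\bibitem{S} J.~Salez. Cutoff for non-negatively curved Markov chains. \emph{Journal of the European Mathematical Society} 26, 2024.

\bibitem{W} D.~Weitz. Combinatorial criteria for uniqueness of Gibbs measures. \emph{Random Structures and Algorithms} 27, 2005.

\bibitem{YS} S.~Yang and A.~Sly. Information percolation and cutoff for Potts Glauber dynamics. arXiv:2608.26259, 2026.

\bibitem{Y} D.~Young. Iterative methods for solving partial difference equations of elliptic type. \emph{Transactions of the American Mathematical Society} 76, 1954.

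\end{thebibliography}

\end{document}
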